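\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FNP}{\mathrm{FNP}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ks}{\kappa_*}
\newcommand{\kd}{\kappa_\dagger}
\newcommand{\Wbar}{\overline{W}}

\title{\bf Optimal Tradeoffs in Multiple Testing\\ with an Unknown Unimodal Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
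In the sparse generalized Gaussian model, a false discovery rate (FDR) of
$n^{-\kappa}$ costs a false non-discovery rate (FNR) of $n^{-D(\kappa)+o(1)}$,
for an explicit function $D$. We determine how much of this tradeoff survives
when the FDR must be controlled for every unimodal null, with no knowledge of
its center, scale, symmetry or tails. Below a critical exponent, one can make
every discovery of the oracle Benjamini--Hochberg procedure at an
asymptotically equal level. Above it, every valid procedure has FNR tending to
one. If the signals may be arbitrary, the critical exponent is, in the usual
range of signal strengths, the fixed point $\kappa=D(\kappa)$ that governs the
optimal rate of $\FDR+\FNR$. If the signals are known to be a common shift of
the null, the critical exponent is strictly larger, and we find it exactly. We
also compute the limiting optimal power at the first boundary, where
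threshold-based procedures are powerless but interval-based procedures are not.
\end{abstract}

\section{Introduction}

Any guarantee on the false discovery rate rests on some knowledge of the null
distribution. The Benjamini--Hochberg (BH) procedure~\cite{BH} uses its
distribution function. The Barber--Cand\`es (BC) procedure~\cite{BC,AC} uses
its symmetry about a known point. In large-scale studies, however, the
theoretical null is often wrong~\cite{Efron}, and many scores are skewed. It is
therefore useful to know what weaker information is worth.

The benchmark for this question is the tradeoff found by Rabinovich, Ramdas,
Jordan and Wainwright~\cite{RRJW}. Suppose that the noise has tails decaying
like $\exp(-|x|^\gamma/\gamma)$, and that $n^{1-\beta}$ of $n$ observations are
shifted by $(\gamma r\log n)^{1/\gamma}$, where $\beta<r<1$. They showed that
among threshold-based procedures with FDR at most $n^{-\kappa}$, the best FNR
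is of order $n^{-D(\kappa)}$, where
\begin{equation}\label{eq:D}
D(\kappa):=\big(r^{1/\gamma}-(\beta+\kappa)^{1/\gamma}\big)_+^{\gamma}.
\end{equation}
The best combined risk $\FDR+\FNR$ is then of order $n^{-\ks}$, where $\ks$
solves $\kappa=D(\kappa)$. They motivate the use of thresholds by two
qualitative features of the model: the null is unimodal, and the signals are a
common positive shift of it. Neither BH nor BC derives its validity from these
features. We ask: \emph{how much of the tradeoff can be attained if these two
features, or only the first, are all that is known?}

In both cases the curve is attained up to a critical exponent, and all power is
lost beyond it. With unimodality alone, the critical exponent is $\ks$. The
fixed point thus has a second meaning: $n^{-\ks}$ is the smallest FDR that
unimodality can certify. With a common shift as well, the critical exponent is
\[
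\min\big\{r-\beta,\ \max\{\kd,\,1-2\beta\}\big\},
\qquad\text{where $\kd$ solves}\quad 2\kappa=1-\beta+D(\kappa).
\]
In particular, the two features recover the entire curve if and only if
$r\le\max\{(1+\beta)/2,\,1-\beta\}$. Our procedures control the FDR in finite
samples and take only the target level as input. Our lower bounds apply to all
procedures, including randomized ones. The theorems also cover $r\ge1$.

The analysis centers on one way in which a unimodal null can mislead. Its
density may stop decreasing at some height and continue as a flat \emph{shelf}
beneath the signals. To certify a small FDR, a procedure must rule out such a
shelf. Each of the exponents $\ks$, $\kd$ and $1-2\beta$ corresponds to a
different way of doing so.

\subsection{Related work}

Arias-Castro and Chen~\cite{AC} found the consistency boundary $r=\beta$ and
showed that symmetry of the null suffices to attain it. The lower bounds
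of~\cite{RRJW} were extended to other models in~\cite{RJW}. Abraham, Castillo
and Roquain~\cite{ACR} obtained the sharp minimax risk at the boundary and
studied adaptation to $(\beta,r)$, in each case with a known null.

The closest work on unknown nulls is that of Roquain and Verzelen~\cite{RV}.
They determine when the oracle BH procedure can be mimicked if the null has a
known shape but unknown location or scale. We borrow their criterion of
comparing with BH at a slightly smaller level, their use of a confidence region
for the null, and their device of giving one mixture two different labelings.
Here the shape itself is unknown, and the transition occurs in the FDR level
rather than in the sparsity. Recent nonparametric work on local error
rates~\cite{XFISW,XW} assumes a symmetric null, as does the classical theory of
location mixtures with an unknown component~\cite{BMV,HWH}.

Following Patra and Sen~\cite{PS}, Arias-Castro and Jiang~\cite{AJ} identified
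the largest monotone component of a density as its running minimum, and
estimated it. The least favorable null in Lemma~\ref{lem:relabel} is a version
of that component. Our first procedure combines excess mass~\cite{MS} with
simultaneous confidence statements about a density, in the spirit
of~\cite{HS,DW}. Our second maximizes over a confidence set, as in~\cite{BB}.
For a known null, Chen, Ying and Arias-Castro~\cite{CYA} showed that intervals
can beat thresholds under power-law noise, and Nie and Wu~\cite{NW} showed that
randomization convexifies the FDR--FNR tradeoff. Both effects appear in
Theorem~\ref{thm:window}. To our knowledge, the critical exponents and the
limiting power curve obtained here are new.

Section~\ref{sec:form} sets up the problem and defines the procedures.
Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves
them, and Section~\ref{sec:disc} discusses what remains open. Three lemmas are
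proved in the appendices.

\section{Problem formulation}\label{sec:form}

We distinguish the large classes of laws over which the FDR must be controlled
from the particular model in which power is measured.

\subsection{Error rates and validity}

We observe $X_1,\dots,X_n$, whose indices are split into nulls $\cH_0$ and
signals $\cH_1$. A procedure, possibly randomized, returns a set $\cI$ of
discoveries. With $R:=|\cI|$ and $M:=|\cH_1|$, let
\[
\FDP:=\frac{|\cI\cap\cH_0|}{R\vee1},\qquad
\FNP:=\frac{|\cH_1\setminus\cI|}{M\vee1},
\]
and let $\FDR$ and $\FNR$ be their expectations. A procedure is
\emph{threshold-based} if $\cI=\{i:X_i\ge T\}$ for a data-dependent $T$.

A density is \emph{unimodal} if it is non-decreasing to the left of some point
and non-increasing to the right of it. We consider two classes of laws. In
both, $\cH_1$ is an arbitrary fixed set of size at most $n/2$.
\begin{itemize}
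\item In the \emph{unimodal class} $\cU$, the nulls are i.i.d.\ with some
unimodal density, and the signals are arbitrary.
\item In the \emph{shift class} $\cS\subset\cU$, all observations are moreover
independent, and the signals have the null density shifted by a common positive
amount.
\end{itemize}
For $\cC\in\{\cU,\cS\}$, a procedure is \emph{$\cC$-valid at level $q$} if
$\FDR\le q$ under every law in $\cC$. Some shape restriction is needed even in
the shift class, since otherwise any i.i.d.\ sample with a density could
consist entirely of nulls.

\subsection{Generalized Gaussian model}

Fix $\gamma\ge1$, $\beta\in(0,1)$ and $r>\beta$. Fix a unimodal density $f$,
with probability measure $F$, such that $f(0)=\sup f<\infty$ and
\begin{equation}\label{eq:tail}
-\log f(x)=(1+o(1))\,|x|^\gamma/\gamma\qquad\text{as }|x|\to\infty .
\end{equation}
Symmetry is not assumed. Put
\[
\tau(s):=(\gamma s\log n)^{1/\gamma},\qquad \mu:=\tau(r),\qquad
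\pi:=n^{-\beta},\qquad m:=n\pi .
\]
Each index is independently a signal with probability $\pi$. Given the labels,
the observations are independent, with density $f$ for nulls and $f(\cdot-\mu)$
for signals. This is the mixture version~\cite{DJ} of the model
in~\cite{AC,RRJW}, where the number of signals is fixed. All statements about
power refer to it. The intensities of nulls, signals and all observations are
\[
\nu:=(n-m)f,\qquad \sigma:=mf(\cdot-\mu),\qquad \lambda:=\nu+\sigma .
\]
We use the same letter for an intensity and the measure it defines. For an
interval $A$, we write $|A|$ for its length and $N(A)$ for the number of
observations in it.

Let $\Psi(x):=F([x,\infty))$. The \emph{oracle BH procedure} at level $\alpha$
rejects the $k$ largest observations, where $k$ is the largest index such that
the $k$th largest observation $X_{(k)}$ satisfies $n\Psi(X_{(k)})\le\alpha k$.
It rejects nothing if there is no such index.

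\subsection{The valley and shift procedures}

Given $n\ge2$ and a level $q\in(0,1)$, set
\[
q_0:=(1-1/n)\,q,\qquad b:=\sqrt2+\sqrt{\log\big(2n^2(n+1)/q\big)} .
\]

\paragraph{The valley procedure.}
For bounded intervals $I$ and $J$ with $|I|>0$, define
\[
u(I):=\frac{(\sqrt{N(I)}+b)^2}{|I|},\qquad
e(J;I):=N(J)-\big(\sqrt{u(I)|J|}+b\big)^2 .
\]
Here $u(I)$ is an upper confidence bound for the average null intensity on $I$,
and $e(J;I)$ counts the observations in $J$ that this intensity cannot explain.
Call $I$ a \emph{valley} if $e(K;I)>n/2$ for some bounded interval $K$ to its
left. Call an interval $A$ with $N(A)\ge1$ \emph{certified} if
\begin{equation}\label{eq:cert}
N(A)-e(J;I)\le q_0N(A)
\end{equation}
for some valley $I$ and some bounded interval $J\subset A$ to the right of $I$.

If some half-line $[x,\infty)$ is certified, the procedure rejects the
observations in the certified half-line that contains the most. Otherwise it
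does the same among all certified intervals, taking the rightmost in case of
ties. If none is certified, it rejects nothing. One may shrink $K$, $J$ and $A$
and enlarge $I$ until their finite endpoints are observations, without changing
their counts. Hence the search takes polynomial time.

\paragraph{The shift procedure.}
A \emph{candidate} consists of a unimodal density $f'$, a shift $\mu'>0$ and an
integer $m'\in[0,n/2]$. Its intensities are $\nu':=(n-m')f'$,
$\sigma':=m'f'(\cdot-\mu')$ and $\lambda':=\nu'+\sigma'$. It is
\emph{plausible} if
\begin{equation}\label{eq:plaus}
\sup_{\text{intervals }A}\big|\sqrt{N(A)}-\sqrt{\lambda'(A)}\big|<b .
\end{equation}
Let $\bar\nu(x)$ be the supremum of $\nu'([x,\infty))$ over plausible
candidates, or zero if there are none.\footnote{For each candidate, the left
side of~\eqref{eq:plaus} is continuous in the data. Thus $\bar\nu(x)$ is lower
semicontinuous in $x$ and the data jointly, and so is measurable.} The
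procedure finds the smallest observation $x$ such that
\begin{equation}\label{eq:shift}
\big(\sqrt{\bar\nu(x)}+b\big)^2\le q_0\,N([x,\infty)),
\end{equation}
and rejects all observations in $[x,\infty)$. It rejects nothing if there is no
such $x$.

\section{Main results}\label{sec:main}

We first define the critical exponents. We then give lower bounds for all
procedures (Theorem~\ref{thm:lower}), matching upper bounds
(Theorem~\ref{thm:upper}), and the behavior at the boundary $\ks$
(Theorem~\ref{thm:window}).

\subsection{The critical exponents}

The function $D$ in~\eqref{eq:D} is continuous and non-increasing, and it is
positive exactly when $\kappa<r-\beta$. Hence the equations
\[
\ks=D(\ks)\qquad\text{and}\qquad 2\kd=1-\beta+D(\kd)
\]
have unique positive solutions, and $\ks<r-\beta$. Define
\begin{equation}\label{eq:crit}
\kappa_{\cU}:=\min\{\ks,\ 1-\beta\},\qquad
\kappa_{\cS}:=\min\big\{r-\beta,\ 1-\beta,\ \max\{\kd,\,1-2\beta\}\big\}.
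\end{equation}

To interpret these, suppose that the null intensity stopped decreasing at
$\tau(\beta+\kappa)$, where its height is about $mn^{-\kappa}$. The resulting
shelf would cause an FDR of about $n^{-\kappa}$. If $\kappa>1-\beta$, the shelf
typically contains no observations and cannot be detected. Otherwise, there are
three ways to exclude it.
\begin{enumerate}
\item The total intensity falls to about $mn^{-\ks}$ between the nulls and the
signals. The shelf does not fit under this valley when $\kappa<\ks$.
\item Under a common shift, the left flank of the signals is a copy of the left
flank of the nulls, so it can be subtracted. The sampling noise that remains at
the start of the shelf is about $(mn^{-D(\kappa)})^{1/2}$. The shelf exceeds it
when $\kappa<\kd$.
\item Under a common shift, the shelf has a copy to the right of the signals.
This copy holds about $n^{1-2\beta-\kappa}$ observations, and so is visible
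when $\kappa<1-2\beta$.
\end{enumerate}

\subsection{Lower bounds for any procedure}

Our first theorem shows that no other method extends the range of exponents.

\begin{thm}\label{thm:lower}
Let $\cC\in\{\cU,\cS\}$ and $\kappa>0$, and consider any sequence of procedures
that are $\cC$-valid at level $n^{-\kappa}$.
\begin{enumerate}
\item[(a)] We have $\FNR\ge n^{-D(\kappa)-o(1)}$.
\item[(b)] If $\kappa>\kappa_{\cC}$, then $\FNR\to1$.
\item[(c)] If $\cC=\cU$ and $\kappa>\ks$, then the probability of making any
discovery tends to zero.
\end{enumerate}
\end{thm}

Part (a) is the known-null exponent of~\cite{RRJW}, and we include a short
proof for completeness. Parts (b) and (c) give the cost of not knowing the
null. They hold even for procedures designed with $(f,\beta,r)$ in mind.

\subsection{Upper bounds for the valley and shift procedures}

\begin{thm}\label{thm:upper}
Consider the valley procedure if $\cC=\cU$, and the shift procedure if
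$\cC=\cS$.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and $q\in(0,1)$, the procedure is $\cC$-valid at
level $q$.
\item[(b)] Let $q=n^{-\kappa}$ with $0<\kappa<\kappa_{\cC}$. There is an
$\varepsilon>0$ such that for large $n$, with probability at least
$1-3e^{-\log^2n}$, the procedure makes every discovery of the oracle BH
procedure at level $(1-n^{-\varepsilon})q$. Moreover,
$\FNR\le n^{-D(\kappa)+o(1)}$.
\end{enumerate}
\end{thm}

Let $\FNR^*_{\cC}(q)$ be the infimum of the FNR over procedures that are
$\cC$-valid at level $q$. Together, the two theorems give the optimal tradeoff.

\begin{cor}\label{cor}
For $\cC\in\{\cU,\cS\}$,
\[
\FNR^*_{\cC}(n^{-\kappa})=
\begin{cases}
n^{-D(\kappa)+o(1)}&\text{if }0<\kappa<\kappa_{\cC},\\
1-o(1)&\text{if }\kappa>\kappa_{\cC}.
\end{cases}
\]
If $r\le1$, then $\kappa_{\cU}=\ks<\kappa_{\cS}$. Furthermore,
$\kappa_{\cS}=r-\beta$ if and only if $r\le\max\{(1+\beta)/2,\,1-\beta\}$,
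which holds for every $\beta$ when $r\le2/3$.
\end{cor}

For $r\le1$, unimodality alone thus preserves exactly the part of the curve on
which the FDR is the larger of the two errors. As an example, take Gaussian
noise with $\beta=0.4$ and $r=0.9$. With a known null, the FNR can tend to zero
for all $\kappa<0.5$. The limit becomes $\kappa_{\cS}\approx0.306$ in the shift
class, and $\kappa_{\cU}\approx0.069$ in the unimodal class.

\subsection{The critical window}

At $\kappa=\ks$, the optimal FNR over $\cU$ jumps from polynomially small to
one. To resolve this jump, define the normalized height of the valley,
\[
v:=\frac1m\,\inf_{0\le x\le\mu}\lambda(x).
\]
Take $f(x)\propto\exp(-|x|^\gamma/\gamma)$, for which $v\asymp n^{-\ks}$. Let
$G(w):=F([-w,w])$, let $w_0>0$ maximize $G(w)^2/w$, and put $c_0:=2w_0/G(w_0)$.
For $c\ge c_0$, let $w_c$ be the solution of $2w/G(w)=c$. Define
\[
\Pi(c):=\begin{cases}(c/c_0)\,G(w_0)&\text{if }c<c_0,\\
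G(w_c)&\text{if }c\ge c_0.\end{cases}
\]

\begin{thm}\label{thm:window}
Suppose that $f(x)\propto\exp(-|x|^\gamma/\gamma)$, that $\ks<1-\beta$, and
that $q/v\to c\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Any threshold-based procedure that is $\cU$-valid at level $q$ makes
no discovery, with probability tending to one.
\item[(b)] We have $\FNR^*_{\cU}(q)\to1-\Pi(c)$. For $c\ge c_0$, the valley
procedure attains this limit.
\end{enumerate}
\end{thm}

For Gaussian noise, $w_0\approx1.40$, $c_0\approx3.34$ and $G(w_0)\approx0.84$.
Levels of order $n^{-\ks}$ are the ones used in~\cite{RRJW} to optimize the
combined risk. At these levels, a $\cU$-valid procedure gains its power by
rejecting the middle of the signal cluster and leaving out the largest
observations, even though the true likelihood ratio is monotone. Those
observations are too thinly spread to be told apart from a shelf.

\section{Proofs}\label{sec:proofs}

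We write $\Ot(a)$ for a quantity bounded in absolute value by $n^{o(1)}a$.
Except in finite-sample statements, $n$ is taken to be large.
By~\eqref{eq:tail}, if $s>0$ and $x=(1+o(1))\tau(s)$, then
\begin{equation}\label{eq:scale}
f(x),\quad f(-x),\quad F([x,\infty)),\quad F((-\infty,-x])
\qquad\text{are all }n^{-s+o(1)}.
\end{equation}
We use this repeatedly, together with the identity
$\mu-\tau(\beta+\kappa)=\tau(D(\kappa))$ for $\kappa<r-\beta$. Put
$t_*:=\tau(\beta+\ks)$ and $I_*:=[t_*,t_*+1)$. Both $\nu$ and $\sigma$ equal
$mn^{-\ks+o(1)}$ on $I_*$. Since $\nu$ is non-increasing and $\sigma$ is
non-decreasing on $[0,\mu]$,
\begin{equation}\label{eq:v}
\min\{\nu(t_*),\sigma(t_*)\}\le mv\le\lambda(t_*).
\end{equation}
Thus $v=n^{-\ks+o(1)}$, and $v\asymp n^{-\ks}$ for the density of
Theorem~\ref{thm:window}.

The following standard bound, proved in Appendix~\ref{app:conc}, controls all
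the counts that we need.

\begin{lem}\label{lem:conc}
Consider at most $n$ independent random points, each of which is either absent
or lies on the real line. Let $C(A)$ count those in $A$, and suppose that the
measure $\xi(A):=\E C(A)$ has a density. With probability at least $1-\delta$,
\[
\sup_{\text{intervals }A}\big|\sqrt{C(A)}-\sqrt{\xi(A)}\big|
<\sqrt2+\sqrt{\log(n(n+1)/\delta)} .
\]
\end{lem}

Put $B:=2\log n$. Let $\event$ be the event that this supremum is at most $B$
for the nulls, for the signals and for all observations, with $\xi=\nu$,
$\sigma$ and $\lambda$ respectively. Then $\P(\event^c)\le3e^{-\log^2n}$, and
$M=(1+o(1))m$ on $\event$.

Validity was defined for fixed labels. If the labels are i.i.d.\ with signal
probability at most $1/4$, then $\P(M>n/2)\le e^{-n/8}$ by Hoeffding's
inequality. Suppose that the law given the labels lies in $\cC$ whenever
$M\le n/2$. A procedure that is $\cC$-valid at level $q$ then satisfies
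\begin{equation}\label{eq:mix}
\FDR\le q+e^{-n/8}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $q=n^{-\kappa}$. Take an interval $A$ with $\nu(A)=o(m)$, and let $V_A$ be
the number of false discoveries in $A$. On $\event$ we have $V_A+M\le2m$, so
that $\FDP\ge V_A/(2m)$. By~\eqref{eq:mix},
\begin{equation}\label{eq:VA}
\E V_A\le2m(q+e^{-n/8})+n\P(\event^c)\le3qm .
\end{equation}
This argument does not use~\eqref{eq:tail}. It remains valid if $f$ is replaced
by any unimodal density, which may depend on $n$.

\paragraph{Part (a).}
Fix $0<\kappa_1<\min\{\kappa,r-\beta\}$, and let $A$ be the unit interval
starting at $\tau(\beta+\kappa_1)$. Then $\nu(A)=mn^{-\kappa_1+o(1)}$, so
by~\eqref{eq:VA} the expected number of unrejected nulls in $A$ is at least
$\nu(A)/2$. Given the data, the odds that an observation $x\in A$ is a signal
are $\sigma(x)/\nu(x)=n^{\kappa_1-D(\kappa_1)+o(1)}$. The expected number of
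missed signals is therefore at least $mn^{-D(\kappa_1)-o(1)}$. The event
$\event^c$ contributes at most $n\P(\event^c)$ to this expectation, and
$M\le2m$ on $\event$. Hence $\FNR\ge n^{-D(\kappa_1)-o(1)}$. Now let $\kappa_1$
increase to $\min\{\kappa,r-\beta\}$.

\paragraph{Part (b) for the shift class.}
Fix $L>0$ and $\kappa_1\in(\kappa_{\cS},\kappa)$ with $\kappa_1\ne r-\beta$. We
add a shelf of height $h:=n^{-\beta-\kappa_1}$ by setting
\[
g:=(h-f)_+\mathbf 1_{[0,\mu+L]},\qquad a:=\int g=\Ot(h),\qquad
\tilde f:=\frac{f+g}{1+a}.
\]
The density $\tilde f$ is unimodal, because
$f+g=\max\{f,h\mathbf 1_{[0,\mu+L]}\}$. Let $\mathbb Q$ be the model with
$\tilde f$ in place of $f$, and with the same $\pi$ and $\mu$.

We first show that the laws of the data under $\P$ and $\mathbb Q$ are at total
variation distance $o(1)$. If $\kappa_1>r-\beta$, then $g=0$
by~\eqref{eq:scale}. So suppose that $\kappa_1<r-\beta$. By~\eqref{eq:crit},
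either $\kappa_1>1-\beta$ or $\kappa_1>\max\{\kd,1-2\beta\}$. In both cases
$\kappa_1>1-2\beta$. The marginal densities of one observation are
$p:=\lambda/n$ and
\[
\tilde p=\frac{p+(1-\pi)g+\pi g(\cdot-\mu)}{1+a}.
\]
The triangle inequality in $L^2$ gives
\[
\|\sqrt{\tilde p}-\sqrt p\|_2\le a+\sqrt{\pi a}
+\Big(\int\min\{g,\,g^2/p\}\Big)^{1/2}.
\]
For the first two terms, $n(a^2+\pi a)=\Ot(n^{1-2\beta-\kappa_1})\to0$. For the
third, if $\kappa_1>1-\beta$, then $n\int g=\Ot(n^{1-\beta-\kappa_1})\to0$.
Otherwise $\kappa_1>\kd$. The function $g$ vanishes outside
$[(1-o(1))\tau(\beta+\kappa_1),\,\mu+L]$, and on this interval
$p\ge\pi f(\cdot-\mu)\ge n^{-\beta-D(\kappa_1)-o(1)}$. Thus
\[
n\int g^2/p=\Ot\big(n^{1-\beta+D(\kappa_1)-2\kappa_1}\big)\to0 .
\]
In all cases $n\|\sqrt{\tilde p}-\sqrt p\|_2^2\to0$, which proves the claim
about total variation.

Now let $A=[\mu-L,\mu+L]$. On $A$ we have
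$h/2\le\tilde f\le\max\{h,n^{-r+o(1)}\}$. Hence under $\mathbb Q$ the expected
number of nulls in $A$ is $o(m)$, and the odds that an observation in $A$ is a
signal are $O(n^{\kappa_1})$. By~\eqref{eq:VA}, the expected number of
discoveries in $A$ under $\mathbb Q$ is $O(n^{\kappa_1}qm)=o(m)$. The number of
discoveries in $A$ is therefore $o(m)$ in probability under $\mathbb Q$, and
hence also under $\P$. Under $\P$, the fraction of signals that lie in $A$
tends in probability to $F([-L,L])$. Thus $\liminf\FNR\ge F([-L,L])$, and we
let $L\to\infty$.

\paragraph{Part (c), and part (b) for the unimodal class.}
Define the weights
\[
W_i:=\frac1{v+f(X_i-\mu)},\qquad
\Wbar:=\frac1{R\vee1}\sum_{i\in\cI}W_i .
\]

\begin{lem}\label{lem:relabel}
If $\pi\le1/4$, then any procedure that is $\cU$-valid at level $q$ satisfies
$v\,\E\Wbar\le q+e^{-n/8}$.
\end{lem}

The proof is in Appendix~\ref{app:relabel}. Since $W_i\ge1/(v+f(0))$, the lemma
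gives the finite-sample bound
\[
\P(R>0)\le(q+e^{-n/8})\big(1+f(0)/v\big).
\]
As $v=n^{-\ks+o(1)}$, part (c) follows. Finally, let $\kappa>\kappa_{\cU}$. If
$\kappa>\ks$, then $\FNR\to1$ by part (c). Otherwise
$\kappa>1-\beta\ge\kappa_{\cS}$, and the result for the shift class applies,
because $\cU$-validity implies $\cS$-validity. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Validity}

Put $\delta=q/(2n)$, so that the bound in Lemma~\ref{lem:conc} equals $b$ and
$q_0+2\delta=q$. We use the following elementary fact.
\begin{quote}
(U) If $g$ is unimodal and $I$ is a bounded interval of positive length, then
$g\le|I|^{-1}\int_Ig$ either everywhere to the left of $I$ or everywhere to the
right of $I$.
\end{quote}
Indeed, $g$ is at most its average at some interior point of $I$ other than the
mode, and it does not increase as one moves from that point away from the mode.

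Fix a law in $\cU$. Let $\nu_0$ be its null intensity, and let $V(A)$ count the
nulls in $A$. With probability at least $1-\delta$, we have
$|\sqrt{V(A)}-\sqrt{\nu_0(A)}|<b$ for all intervals $A$. On this event,
$\nu_0(I)/|I|\le u(I)$ for every $I$. Moreover, any bounded interval $J$ on
which $\nu_0\le u(I)$ contains at least $e(J;I)$ signals. If $I$ is a valley,
then $\nu_0\le u(I)$ cannot hold everywhere to its left, since there are at
most $n/2$ signals. By (U), it holds everywhere to its right. Thus
by~\eqref{eq:cert}, every certified interval has FDP at most $q_0$. The valley
procedure therefore has $\FDR\le q_0+\delta\le q$.

Now fix a law in $\cS$. With probability at least $1-2\delta$, the same event
holds and the true parameters form a plausible candidate. In that case
$V([x,\infty))\le(\sqrt{\bar\nu(x)}+b)^2$ for all $x$. By~\eqref{eq:shift}, the
shift procedure has $\FDR\le q_0+2\delta=q$.

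\subsubsection{Behavior of the oracle BH procedure}

We work on $\event$ from now on. Let $\alpha=(1-n^{-\varepsilon})q$, where
$\varepsilon>0$ will be chosen small. For the rest of this proof, $R$ is the
number of discoveries of the oracle BH procedure at level $\alpha$.

Fix $\kappa_1\in(\kappa,r-\beta)$ and put $x=\tau(\beta+\kappa_1)$. Then
$n\Psi(x)=\Ot(mn^{-\kappa_1})$ and $N([x,\infty))=(1+o(1))m$. Hence BH rejects
all observations in $[x,\infty)$, and $R\ge m/2$. Any procedure that makes all
these discoveries on $\event$ has
\[
\FNR\le F((-\infty,x-\mu])+\P(\event^c)=n^{-D(\kappa_1)+o(1)} .
\]
Letting $\kappa_1\downarrow\kappa$, we see that the FNR bound in part (b)
follows from the comparison with BH.

The BH procedure rejects exactly the observations in $[T,\infty)$, where $T$
solves $n\Psi(T)=\alpha R$. Since $\nu([T,\infty))\le\alpha R$,
\begin{equation}\label{eq:BH}
R-M\le(\sqrt{\alpha R}+B)^2 .
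\end{equation}
It follows that $R\le2m$. Thus $\Psi(T)\asymp n^{-\beta-\kappa}$, and so
$T=(1+o(1))\tau(\beta+\kappa)$ uniformly on $\event$.

\subsubsection{Power of the valley procedure}

Put $\Delta:=mn^{-\kappa_{\cU}}\ge1$, so that $u(I_*)=\Ot(\Delta)$. A fixed
bounded interval $K$ with $F(K)>1/2$ has $e(K;I_*)=(F(K)+o(1))n$. Hence $I_*$
is a valley.

Let $J:=[t_*+1,\,\mu+\tau(1)]$. Its length is $\Ot(1)$, and $\Ot(\Delta)$
signals lie outside it. Thus $e(J;I_*)\ge M-\Ot(\Delta)$. Since $\kappa<\ks$,
we have $J\subset[T,\infty)$. By~\eqref{eq:BH} and $R\ge m/2$,
\[
\frac{R-e(J;I_*)}{qR}\le1-n^{-\varepsilon}
+\Ot\big(n^{-(1-\beta-\kappa)/2}+n^{-(\kappa_{\cU}-\kappa)}\big).
\]
For $\varepsilon<(\kappa_{\cU}-\kappa)/2$, the right side is at most $1-1/n$.
The half-line $[T,\infty)$ is therefore certified, as required.

\subsubsection{Power of the shift procedure}

On $\event$, every plausible candidate satisfies
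$|\sqrt{\lambda'(A)}-\sqrt{\lambda(A)}|\le b+B\le3\log n$. Hence, uniformly
over intervals $A$,
\begin{equation}\label{eq:close}
\lambda'(A)=\lambda(A)+\Ot\big(\sqrt{\lambda(A)}+1\big).
\end{equation}
The main step is to show that this controls the tail of the null, even at
points where the signals far outnumber the nulls.

\begin{lem}\label{lem:stable}
For each $\kappa\in(0,\kappa_{\cS})$ there is an $\eta>0$ with the following
property. For any sequence $t=(1+o(1))\tau(\beta+\kappa)$ and any sequence of
candidates satisfying~\eqref{eq:close}, we have
$\nu'([t,\infty))\le(1+n^{-\eta})\,\nu([t,\infty))$ for all large $n$.
\end{lem}

The proof is in Appendix~\ref{app:stable}. Since the sequences are arbitrary,
the conclusion holds with $t=T$ uniformly over $\event$ and over plausible
candidates. Thus $\bar\nu(T)\le(1+n^{-\eta})\alpha R$. For
$\varepsilon<\min\{\eta,(1-\beta-\kappa)/2\}$, this gives~\eqref{eq:shift} at
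$x=T$. As $\bar\nu$ is non-increasing, \eqref{eq:shift} also holds at the
smallest observation in $[T,\infty)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

The displayed formula follows from Theorems~\ref{thm:lower}
and~\ref{thm:upper}. If $r\le1$, then $\ks<r-\beta\le1-\beta$. Hence
$2\ks<1-\beta+D(\ks)$, so $\ks<\kd$ and $\kappa_{\cU}=\ks<\kappa_{\cS}$. Next,
since $D(r-\beta)=0$, we have $r-\beta\le\kd$ if and only if $r\le(1+\beta)/2$.
Also, $r-\beta\le1-2\beta$ if and only if $r\le1-\beta$. Either condition
implies $r-\beta<1-\beta$, which proves the equivalence. Finally,
$\max\{(1+\beta)/2,1-\beta\}\ge2/3$ for all $\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:window}}

Lemma~\ref{lem:relabel} gives $\E\Wbar\le c+o(1)$ for every valid procedure.
Moreover, on $\event$,
\begin{equation}\label{eq:local}
N(\mu+A)/m\to F(A),
\end{equation}
uniformly over intervals $A$ inside any fixed bounded set.

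\paragraph{Part (a).}
On $\event$, the inequality $R>2m$ forces $\FDP\ge1/3$. Hence $\P(R>2m)\to0$
by~\eqref{eq:mix}. Fix $L>0$, and consider the event $\event\cap\{0<R\le2m\}$.
If the threshold exceeds $\mu+L$, then $\Wbar\ge1/(v+f(L))$. Otherwise all
observations in $[\mu+L,\mu+2L]$ are rejected. By~\eqref{eq:local} their
weights sum to $(L+o(1))m$, so that $\Wbar\ge L/2-o(1)$. Markov's inequality
now gives $\limsup\P(R>0)\le c\max\{f(L),2/L\}$, and we let $L\to\infty$.

\paragraph{Part (b): lower bound.}
For $y\in(0,1)$, define
\[
\varphi(y):=\frac{2G^{-1}(y)}{y}=\int_0^1\frac{ds}{f(G^{-1}(sy))}.
\]
Both $G^{-1}$ and the restriction of $1/f$ to $[0,\infty)$ are convex and
increasing, so $\varphi$ is too. The point $y_0:=G(w_0)$ minimizes
$\varphi(y)/y$, so the line $y\mapsto c_0y/y_0$ supports $\varphi$ at $y_0$.
Let $\psi$ equal this line on $[0,y_0]$ and equal $\varphi$ on $[y_0,1)$. Then
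$\psi$ is convex and increasing, $\psi\le\varphi$, $\psi(0)=0$ and
$\psi^{-1}=\Pi$.

Fix $y_1\in(0,1)$. By~\eqref{eq:local}, on $\event$ the $j$th smallest of
$W_1,\dots,W_n$ is $1/f(G^{-1}(j/m))+o(1)$, uniformly over $j\le y_1m+1$. The
average of the $k$ smallest is therefore $\varphi(k/m)+o(1)$, uniformly over
$1\le k\le y_1m+1$. This average is non-decreasing in $k$. Hence with
$Y:=\min\{R/m,y_1\}$, we have $\Wbar\ge\psi(Y)-o(1)$ on $\event$. Since
$\psi(Y)$ is bounded, Jensen's inequality gives $\E Y\le\Pi(c)+o(1)$. On
$\event$ we also have
\[
1-\FNP\le\min\{1,R/M\}\le Y+1-y_1+o(1).
\]
Taking expectations and letting $y_1\uparrow1$ yields $\liminf\FNR\ge1-\Pi(c)$.

\paragraph{Part (b): upper bound.}
Suppose that $c\ge c_0$, and fix $w\in(0,w_c)$. Let $x_*$ minimize $\lambda$ on
$[0,\mu]$. As $\lambda(x_*)=mv=o(m)$, both $x_*$ and $\mu-x_*$ tend to
infinity. Put $I:=[x_*,x_*+1/\log n]$ and $J:=[\mu-w,\mu+w]$.

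On $[0,\mu]$, the function $\log\lambda$ has Lipschitz constant at most
$\mu^{\gamma-1}=o(\log n)$. Thus $\lambda=(1+o(1))mv$ on $I$. Because
$mv\asymp n^{1-\beta-\ks}$ grows polynomially, $u(I)=(1+o(1))mv$ on $\event$.
As before, $I$ is a valley, and
\[
\frac{N(J)-e(J;I)}{N(J)}=(1+o(1))\frac{2w}{G(w)}\,v<q_0 .
\]
So $J$ is certified. The first stage of the valley procedure, which considers
only half-lines, is itself a $\cU$-valid threshold-based procedure. By part
(a), it finds no certified half-line with probability tending to one. The
second stage then gives $R\ge N(J)=(G(w)+o(1))m$. Since $\FDP\to0$ in
probability, $\limsup\FNR\le1-G(w)$. Now let $w\uparrow w_c$.

If $c<c_0$, run the valley procedure at level $qc_0/c$ with probability
$c/c_0$, and otherwise reject nothing. This is $\cU$-valid at level $q$, and it
satisfies $\limsup\FNR\le1-(c/c_0)G(w_0)$. \qed

\section{Discussion}\label{sec:disc}

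In this model, weakening what is known about the null shortens the FDR--FNR
curve and leaves the remaining part unchanged. The two boundaries have
different causes. The boundary $\ks$ comes from non-identifiability: a null
with a shelf produces exactly the same law for the data. Under a common shift,
the shelf does alter the law, and $\kd$ and $1-2\beta$ mark the points at which
its two traces sink below the sampling noise.

The validity statements hold for every $n$, but the matching statements about
power are asymptotic. The constant $b$ is conservative, and we have not given
an efficient algorithm for the shift procedure. The proof of
Theorem~\ref{thm:upper} applies equally when the number of signals is fixed,
whereas our lower bounds use random labels.

\subsection*{Future work}

We have not determined the behavior at $\kappa=\kappa_{\cS}$. It would also be
interesting to find the critical exponent when validity is required for signals
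that share the noise law but have different shifts. That class lies between
$\cS$ and $\cU$, so our results settle its tradeoff for $\kappa<\kappa_{\cU}$
and for $\kappa>\kappa_{\cS}$. The range in between appears to involve a
deconvolution problem.

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Let $C$ be a sum of independent Bernoulli variables with mean $\xi>0$.
Chernoff's bound shows that $\P(C\ge y)$ for $y\ge\xi$, and $\P(C\le y)$ for
$0\le y\le\xi$, are at most $\exp\{-(y\log(y/\xi)-y+\xi)\}$. The inequality
$\log z\le z-1$ at $z=\sqrt{\xi/y}$ gives
$y\log(y/\xi)-y+\xi\ge(\sqrt y-\sqrt\xi)^2$. Therefore
$\P(|\sqrt C-\sqrt\xi|\ge x)\le2e^{-x^2}$.

Partition the line into at most $n$ intervals of $\xi$-mass at most one. There
are at most $n(n+1)/2$ unions of consecutive cells. With probability at least
$1-\delta$, all of them have deviation less than $\sqrt{\log(n(n+1)/\delta)}$.
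Any interval $A$ satisfies $A^-\subset A\subset A^+$ for two such unions, with
$A^-$ possibly empty and $\xi(A^+\setminus A^-)\le2$. Passing from $A^\pm$ to
$A$ thus adds at most $\sqrt2$ to the deviation. \qed

\section{Proof of Lemma~\ref{lem:relabel}}\label{app:relabel}

The function $\min\{\lambda,mv\}$ is non-decreasing on $(-\infty,0]$, constant
on $[0,\mu]$, and non-increasing on $[\mu,\infty)$. Hence
\[
\nu^\circ:=\max\big\{\nu,\ \min\{\lambda,mv\}\big\}
\]
is unimodal with mode zero, and $\nu\le\nu^\circ\le\lambda$.

Given the data, relabel each index $i$ independently as a null with probability
$\ell(X_i)$, where $\ell:=\nu^\circ/\lambda$, and as a signal otherwise. The
law of the data is unchanged. The new labels are i.i.d.\ with signal
probability at most $\pi$, and given these labels the nulls are i.i.d.\ with
density proportional to $\nu^\circ$. Applying~\eqref{eq:mix} to the new labels
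gives
\[
\E\Big[\frac1{R\vee1}\sum_{i\in\cI}\ell(X_i)\Big]\le q+e^{-n/8}.
\]
It remains to check that $\ell(x)\ge v/(v+f(x-\mu))$. If $\lambda(x)\le mv$,
then $\ell(x)=1$. Otherwise $\nu^\circ(x)\ge mv$, and
\[
\ell(x)\ge\frac{\nu^\circ(x)}{\nu^\circ(x)+\sigma(x)}
\ge\frac{mv}{mv+\sigma(x)}=\frac{v}{v+f(x-\mu)},
\]
as required. \qed

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Let $F'$ be the probability measure with density $f'$, and put
\[
\rho:=\frac m{n-m},\qquad \rho':=\frac{m'}{n-m'}\le1,\qquad
\theta:=\frac{\rho'}\rho,\qquad d:=\mu'-\mu .
\]
Thus $\sigma(A)=\rho\,\nu(A-\mu)$ and $\sigma'(A)=\rho'\nu'(A-\mu')$. Write
$Z:=\nu'([t,\infty))$ and $\Gamma:=mn^{-\kappa}$. Then
$\nu([t,\infty))=\Gamma n^{o(1)}$, and $\Gamma$ grows polynomially because
$\kappa<1-\beta$.

\paragraph{Step 1: consistency.}
We show that $\theta\to1$ and $d\to0$. By~\eqref{eq:close},
$h_0:=\lambda'(I_*)=\Ot(mn^{-\kappa_{\cU}})=o(m)$. By (U), each of $\nu'$ and
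$\sigma'$ is at most $h_0$ on one side of $I_*$. For every fixed bounded
interval $K$, equation~\eqref{eq:close} also gives
\[
\lambda'(K)=nF(K)+o(n),\qquad \lambda'(\mu+K)=mF(K)+o(m).
\]
Choose $K$ with $F(K)>1/2$. Since $m'\le n/2$, the first relation shows that
$\nu'$ is not bounded by $h_0$ on the left of $I_*$. So $\nu'\le h_0$ on the
right. The second relation then shows that $\sigma'$ is not bounded by $h_0$ on
the right. So $\sigma'\le h_0$ on the left. Consequently, for every fixed
bounded interval $K$,
\[
\nu'(K)=nF(K)+o(n),\qquad \sigma'(\mu+K)=mF(K)+o(m).
\]
It follows that $m'=o(n)$, that $F'\to F$ weakly, and that
$\theta F'(K-d)\to F(K)$. In particular, $\liminf\theta\ge1$.

Consider $A=[\mu'-1,\mu'+1]$, for which $\sigma'(A)=(F([-1,1])+o(1))\theta m$.
The part of $A$ in or to the left of $I_*$ has $\sigma'$-mass at most $3h_0$.
To the right of $I_*$, the measure $\nu$ has total mass $o(m)$. Hence
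by~\eqref{eq:close},
\[
\sigma'(A)\le\sigma(A)+o(m)=mF([d-1,d+1])+o(m).
\]
This shows that $\theta$ and $d$ are bounded. Any limit point $(\theta_0,d_0)$
satisfies $\theta_0F(K-d_0)=F(K)$ for all $K$, so $\theta_0=1$ and $d_0=0$.

We also note that $\nu'$ is non-increasing on $(t,\infty)$. Otherwise its mode
would exceed $t$, giving $\nu'([t-1,t])\ge\nu'([0,1])\asymp n$. This
contradicts $\lambda'([t-1,t])=o(n)$.

\paragraph{Step 2: subtracting the signals.}
Fix $L>1$ so large that $\sup_{|x|\ge L-1}f(x)<\inf_{|x|\le1}f(x)$. For an
interval $A\subset[t,\mu+L]$, two uses of the shift relation give
\[
\sigma'(A)=\rho'\lambda'(A-\mu')-(\rho')^2\nu'(A-2\mu').
\]
Also, $\lambda(A-\mu')=\nu(A-\mu')+\rho\,\nu(A-\mu'-\mu)$. Both $A-2\mu'$ and
$A-\mu'-\mu$ lie in $(-\infty,-\mu+L+2]$, where $\lambda$ and $\lambda'$ have
mass $\Ot(n^{1-r}+1)$. Since $\rho\,\nu(A-\mu')=\sigma(A-d)$ and $\rho\le1$,
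applying~\eqref{eq:close} to $A-\mu'$ yields
\[
\sigma'(A)=\theta\sigma(A-d)+\Ot\big(n^{1-r}+1+\sqrt{\sigma(A-d)}\big).
\]
Subtracting this from~\eqref{eq:close} for $A$, we obtain
\begin{equation}\label{eq:subtract}
\nu'(A)-\nu(A)=\sigma(A)-\theta\sigma(A-d)
+\Ot\big(n^{1-r}+1+\sqrt{\lambda(A)}+\sqrt{\sigma(A-d)}\big).
\end{equation}

\paragraph{Step 3: accuracy of the parameters.}
Let $K_-:=[-L,0]$ and $K_+:=[0,L]$. We have
\begin{align*}
F(K_+-d)-F(K_+)&=\int_{-d}^0f-\int_{L-d}^Lf,\\
F(K_--d)-F(K_-)&=\int_{-L-d}^{-L}f-\int_{-d}^0f .
\end{align*}
By the choice of $L$, for $|d|\le1$ the two ratios $F(K_\pm-d)/F(K_\pm)$ lie on
opposite sides of one, and differ by at least a constant multiple of $|d|$.
Suppose that both lie within $\zeta$ of one after multiplication by $\theta$.
The first property then gives $|\theta-1|\le\zeta$, and the second gives
$|d|=O(\zeta)$. Hence
\[
\omega:=|\theta-1|+|d|=O\Big(\max_\pm\big|F(K_\pm)-\theta F(K_\pm-d)\big|\Big).
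\]
Since $\kappa<r-\beta$, we may apply~\eqref{eq:subtract} to $A=\mu+K_\pm$. For
these intervals, $\nu'(A)\le\min\{Z,Lh_0\}$ and $\nu(A)=\Ot(n^{1-r})$.
Therefore
\begin{equation}\label{eq:omega}
m\,\omega=\Ot\big(\min\{Z,h_0\}+n^{1-r}+\sqrt m\big).
\end{equation}
In particular, $\omega$ is at most a fixed negative power of $n$.

\paragraph{Step 4: bounding the tail.}
As $\kappa<\kappa_{\cS}$, at least one of the following cases applies.

\paragraph{Case 1:} Suppose that $\kappa<\kd$. Fix $\kappa_1$ with
$\kappa<\kappa_1<\min\{\kd,r-\beta,1-\beta\}$, and put
$t_1:=\tau(\beta+\kappa_1)$, $D_1:=D(\kappa_1)>0$ and
$\Gamma_1:=mn^{-\kappa_1}$. The three upper bounds on $\kappa_1$ give,
respectively,
\[
(mn^{-D_1})^{1/2}\le\Gamma_1,\qquad n^{1-r}\le\Gamma_1,\qquad1\le\Gamma_1 .
\]
On $[t-1,t_1+2]$, the function $\sigma$ is $\Ot(mn^{-D_1})$. For an interval
$A\subset[t,t_1+1]$, both $\sigma(A)$ and $\sigma(A-d)$ are therefore
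$\Ot(mn^{-D_1})$, and $\sigma(A)-\theta\sigma(A-d)=\Ot(mn^{-D_1}\omega)$.
Combining~\eqref{eq:subtract} and~\eqref{eq:omega}, we get
\begin{equation}\label{eq:piece}
\nu'(A)\le\nu(A)+\Ot(E),\qquad\text{where }
E:=n^{-D_1}Z+\Gamma_1+\sqrt\Gamma .
\end{equation}
Taking $A=[t_1,t_1+1]$ gives $\nu'(A)=\Ot(E)$. By the monotonicity in Step 1,
the function $\nu'$ is then $\Ot(E)$ to the right of $t_1+1$. Put
$x_1:=\mu+\tau(2)=\Ot(1)$. Since $\lambda([x_1,\infty))\le1$, we have
$\lambda'([x_1,\infty))=\Ot(1)$. Hence $\nu'([t_1+1,\infty))=\Ot(E)$.
Adding~\eqref{eq:piece} for $A=[t,t_1+1]$ gives
\[
Z\le\nu([t,\infty))+\Ot\big(n^{-D_1}Z+\Gamma_1+\sqrt\Gamma\big).
\]
Moving the term in $Z$ to the left side proves the lemma for any positive
$\eta<\min\{D_1,\,\kappa_1-\kappa,\,(1-\beta-\kappa)/2\}$.

\paragraph{Case 2:} Suppose that $\kappa<1-2\beta$, so that
$\rho\Gamma\asymp n^{1-2\beta-\kappa}$ grows polynomially. For
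$A=[t+\mu',\infty)$, we have
\[
\theta\rho Z=\sigma'(A)\le\lambda'(A),\qquad
\lambda(A)=\rho\,\nu([t+d,\infty))+\nu(A).
\]
Since $\gamma\ge1$, we have $(t+\mu')^\gamma\ge t^\gamma+(\mu')^\gamma$, and so
$\nu(A)=\Ot(\Gamma n^{-r})$. Also,
$\nu([t+d,\infty))=\nu([t,\infty))+\Ot(\Gamma\omega)$. Thus
by~\eqref{eq:close},
\[
\theta Z\le\nu([t,\infty))
+\Gamma\cdot\Ot\big(\omega+n^{\beta-r}+(\rho\Gamma)^{-1/2}\big).
\]
Each term inside the last parentheses is at most a fixed negative power of $n$,
and $|\theta-1|\le\omega$. This proves the lemma in the second case. \qed

\end{document}
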